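\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\transp}{\mathsf T}
\newcommand{\GT}{\mathcal G_{\mathcal T}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}

\title{\LARGE\bf Target Regulability and Target Observability\\ of Structured Network Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Controlling and observing the full state of a structured network take equally many drivers and sensors. This symmetry is lost for a subset of target nodes: one driver may control targets whose estimation needs one sensor each. We ask whether another control task restores it, and show that bringing the targets to zero and keeping them there does. For every directed network, every target set, and almost all weights, this regulation task needs exactly as many drivers as target observability of the same network needs sensors. With any smaller positive number of devices, the optimal unregulated and unobserved dynamics have the same Jordan form. One minimum-cost flow places both kinds of device. Devices may be linked to several nodes, targets included, and one node per device suffices in acyclic and in strongly connected networks. We also give necessary and sufficient graph conditions, testable in polynomial time, for given drivers to regulate the targets generically. Minimizing the number of single-node drivers is a minimum cut problem when all nodes have self-edges. In general it admits a logarithmic approximation, and this order is optimal unless $\mathrm P=\mathrm{NP}$.
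\end{abstract}

%=====================================================================
\section{Introduction}

Structural controllability and structural observability \cite{Lin} are dual in two senses. Each becomes the other when the edges of the network are reversed. In addition, on one and the same network they require equally many input and output signals, and one maximum matching places both \cite{Liu}.

In large networks, often only a few target nodes matter, which has led to the notions of target controllability \cite{Gao} and target observability \cite{PNAS,Zhang1}. Montanari, Duan, and Motter \cite{MDM,MDM2} studied what remains of the first duality. Target observability implies target controllability of the reversed network, but the converse needs an extra condition. Placement algorithms therefore transfer between the two problems only for some networks. The second duality fails as well: $r$ targets can need one driver but $r$ sensors (Example~\ref{ex.comb}).

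This raises a question that does not seem to have been considered. \emph{Is there a target control task that costs exactly as much as target estimation in every network?} Reaching arbitrary target values at one instant is too cheap. Following arbitrary target trajectories is too expensive, since it always takes one driver per target \cite{CWF}.

We show that \emph{regulation}, which means bringing the targets to zero and keeping them there, is such a task. We first characterize the driver configurations that achieve it for almost all weights (Theorem~\ref{thm.graph}). We then prove that, for almost all weights and every budget $k\geq1$, the best $k$ drivers and the best $k$ sensors leave the same residual dynamics (Theorems~\ref{thm.lower} and~\ref{thm.dual}). Neither diagonalizability nor self-edges are assumed. Devices are counted as independent signals, as in Ref.~\cite{Liu}, and may be linked to any nodes, including targets. In acyclic and in strongly connected networks, one node per device is enough. Section~\ref{sec.place} treats single-node devices in general networks. It also shows that regulating a random fraction of the nodes takes, on average, at least that fraction of the drivers needed for full control.

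%=====================================================================
\section{Preliminaries}

We study the system
\begin{equation}
\dot{\bm x}=A\bm x+B\bm u,\qquad \bm y=C\bm x,\qquad \bm z=F\bm x,
\end{equation}
with state $\bm x\in\R^n$, piecewise continuous input $\bm u\in\R^p$, output $\bm y\in\R^q$, and target vector $\bm z\in\R^r$, where $F$ has rank $r\geq1$. Let $\mathcal R$ be the controllable subspace of $(A,B)$. Let $\mathcal N_C$ and $\mathcal N_F$ be the unobservable subspaces of $(C,A)$ and $(F,A)$. The system is \emph{output controllable} if $F\mathcal R=\R^r$ and \emph{functionally observable} if $\mathcal N_C\subseteq\mathcal N_F$.

Let $\mathcal W$ be the set of initial states from which some input achieves $\bm z(t)=0$ for all $t\geq t_1$, for some finite $t_1$. We call $(A,B;F)$ \emph{output regulable} if $\mathcal W=\R^n$. This is a finite-time version of the classical output zeroing problem \cite{BPW}. Neither the input nor the other state variables are required to stay bounded. Output regulability implies output controllability, because a combination of targets that the input cannot affect is analytic in $t$.

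Write $\Gamma(s)=F(sI-A)^{-1}$ and $G(s)=\Gamma(s)B$, and let $\rho\leq p$ be the rank of $G$ over $\R(s)$. Row reduction gives a unimodular polynomial matrix
\begin{equation}\label{eq.M}
M(s)=\begin{bmatrix}Q(s)\\P(s)\end{bmatrix},\qquad PG=0,
\end{equation}
where $P$ has $r-\rho$ rows. For $P(s)=\sum_iP_is^i$, put $L=\sum_iP_iFA^i$. Part 1 of the next lemma is essentially the behavioral controllability test \cite{PW} applied to $\bm z$. Part 2 is the source of all our lower bounds on drivers.

\begin{lem}\label{lem.W}
The following statements hold.
\begin{enumerate}
\item $\bm x\in\mathcal W$ if and only if $P\Gamma\bm x$ is polynomial in $s$, if and only if $Le^{At}\bm x\equiv0$. The set $\mathcal W$ is an $A$-invariant subspace containing $\mathcal R+\mathcal N_F$.
\item The map induced by $A$ on $\mathcal W/\mathcal N_F$ has at most $\rho$ Jordan blocks for each eigenvalue.
\item If $Le^{At}\bm x(0)$ is a polynomial in $t$ of degree $m\geq0$, then some input achieves $\bm z(t)=O(t^m)$ as $t\to\infty$, and no input achieves $\bm z(t)=o(t^m)$.
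\end{enumerate}
\end{lem}
\begin{proof}See Appendix.\end{proof}

We define the \emph{control residual} and the \emph{estimation residual} as the maps induced by $A$ on
\begin{equation}
\R^n/\mathcal W\qquad\text{and}\qquad \mathcal N_C/(\mathcal N_C\cap\mathcal N_F),
\end{equation}
respectively. These spaces are zero exactly when the system is output regulable and functionally observable, respectively. If the control residual is nilpotent with largest Jordan block of size $m\geq1$, then by Lemma~\ref{lem.W} the best achievable growth of $\bm z$ from the worst initial state is $t^{m-1}$. The estimation residual governs the estimation error in the same way. Indeed, the data determine $\bm x(0)$ exactly up to a vector $\bm x\in\mathcal N_C$, which changes the targets by $Fe^{At}\bm x$.

We use two standard facts about \emph{zero blocks}, by which we mean Jordan blocks for the eigenvalue $0$. Their sizes are listed in nonincreasing order and padded with zeros. Let $\ord f$ be the order of the pole of a rational function $f$ at $s=0$. It is negative if $f(0)=0$, and $\ord0=-\infty$. By the Smith--McMillan form \cite[Sec.~6.5]{Kailath}, the zero blocks $\sigma_1\geq\sigma_2\geq\cdots$ of a minimal realization of a strictly proper matrix satisfy
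\begin{equation}\label{eq.SM}
\sigma_1+\cdots+\sigma_k=\max_\Delta\,\ord\Delta,
\end{equation}
where $\Delta$ ranges over the minors of size at most $k$, including the empty minor $1$. The second fact is an interlacing inequality.

\begin{lem}\label{lem.inter}
Let a linear map $E$ on $\mathcal H$ have zero blocks $\sigma_1\geq\sigma_2\geq\cdots$, and let $\mathcal S$ be an invariant subspace. If one of the maps induced on $\mathcal S$ and $\mathcal H/\mathcal S$ has at most $k$ zero blocks, then the $i$th zero block of the other has size at least $\sigma_{k+i}$.
\end{lem}
\begin{proof}
The number of zero blocks of size at least $j$ is the dimension of $\ker E\cap\im E^{j-1}$. Suppose that $\dim(\mathcal S\cap\ker E)\leq k$. The projection onto $\mathcal H/\mathcal S$ sends $\ker E\cap\im E^{j-1}$ into the corresponding subspace of the quotient and loses at most $k$ dimensions. This proves one case. The other follows by transposition.
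\end{proof}

%=====================================================================
\section{Target Regulability and Observability}

Both properties turn out to be governed by the number of nodes that can be covered by disjoint cycles and paths into the targets. We introduce these objects first.

\subsection{Structured systems and graph theory}

In a structured system, each entry of $A$, $B$, and $C$ is either a fixed zero or an independent weight. A statement holds \emph{generically} if it holds for all weights outside a set of Lebesgue measure zero. The graph $\mathcal G$ has state nodes $\mathcal X$, driver nodes $\mathcal U$, and sensor nodes $\mathcal Y$. The weights $A_{ij}$, $B_{ij}$, and $C_{ij}$ give edges $x_j\to x_i$, $u_j\to x_i$, and $x_j\to y_i$. The matrix $F$ selects the coordinates in a target set $\mathcal T\subseteq\mathcal X$. A driver or sensor is \emph{dedicated} if it has exactly one edge. A state node is \emph{accessible} if some path leads to it from a driver.

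\begin{thm}{\normalfont\cite{HM,Hosoe}}\label{thm.HM}
If every state node is accessible, then generically $(A,B)$ has no nonzero uncontrollable eigenvalue. If every state node has a path to a sensor, then generically $(C,A)$ has no nonzero unobservable eigenvalue.
\end{thm}

It is enough that the hypothesis hold for the nodes on cycles. The nodes that violate it then form a nilpotent diagonal block in a block triangular form of $A$.

Let $\GT$ be obtained from $\mathcal G$ by deleting the state nodes with no path to $\mathcal T$. The deleted coordinates span an $A$-invariant subspace of $\mathcal N_F$. Their deletion therefore changes neither the nonzero columns of $\Gamma$, nor the space $\mathcal H=\R^n/\mathcal N_F$, nor the control residual. If the sensors read only targets, it does not change the estimation residual either.

A \emph{family} is a set of pairwise node-disjoint paths and cycles in $\GT$. A path may consist of one node and may pass through targets, and a self-edge counts as a cycle. The \emph{coverage} of a family is the number of its state nodes. For node sets $\mathcal I\subseteq\mathcal X\cup\mathcal U$ and $\mathcal J\subseteq\mathcal X\cup\mathcal Y$ of $\GT$ with $|\mathcal I|=|\mathcal J|$, let $w(\mathcal I,\mathcal J)$ be the largest coverage of a family whose paths have first nodes $\mathcal I$ and last nodes $\mathcal J$. Set $w(\mathcal I,\mathcal J)=-\infty$ if there is no such family, and let $d_0=w(\emptyset,\emptyset)$. The following expansion is standard (see, e.g., Ref.~\cite{Murota}).

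\begin{lem}\label{lem.minor}
For the system on $\GT$, let $\Delta$ be the minor of $\left[\begin{smallmatrix}I\\C\end{smallmatrix}\right](sI-A)^{-1}[I\ \,B]$ with rows $\mathcal J$ and columns $\mathcal I$. Generically, $\ord\Delta=w(\mathcal I,\mathcal J)-d_0$.
\end{lem}
\begin{proof}
Up to sign, $\Delta\det(sI-A)$ is the determinant of $sI-A$ bordered by the selected rows and columns. Its terms correspond to the families from $\mathcal I$ to $\mathcal J$. Each family contributes the signed product of its edge weights, times one factor $s$ per uncovered state node. Distinct families have distinct edge sets, so no terms cancel. The case $\mathcal I=\mathcal J=\emptyset$ gives the order of $\det(sI-A)$.
\end{proof}

In particular, the rank $\rho$ is generically the largest number of disjoint paths from $\mathcal U$ to $\mathcal T$. From now on, $\rho$ denotes this number.

\subsection{Target regulability}

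\begin{defin}
A structured system is \emph{target regulable} if it is generically output regulable, and \emph{target observable} if it is generically functionally observable.
\end{defin}

For observability, this is the generic definition of Ref.~\cite{Zhang1}. Ref.~\cite{MDM} asks only for one functionally observable realization.

Call a state node $v$ \emph{screened} if adding a dedicated driver at $v$ does not increase $\rho$. By Lemma~\ref{lem.minor}, this means that the column $\Gamma\bm e_v$ generically lies in the column space of $G$ over $\R(s)$. Call a family \emph{driven} if all its paths end in $\mathcal T$ and exactly $\rho$ of them start at drivers.

\begin{thm}\label{thm.graph}
The system $(A,B;F)$ is target regulable if and only if both of the following conditions hold:
\begin{enumerate}
\item every node on a cycle of $\GT$ is accessible or screened;
\item among the driven families of largest coverage, there is one in which every path starts at a driver.
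\end{enumerate}
If either condition fails, almost no realization is output regulable.
\end{thm}
\begin{proof}See Appendix.\end{proof}

\begin{rem}
For $\mathcal T=\mathcal X$, no inaccessible node is screened and some driven family covers all nodes. Theorem~\ref{thm.graph} then reduces to Lin's theorem \cite{Lin}. For $\rho=r$, both conditions hold trivially. This is the case of functional target controllability \cite{CWF}. Another sufficient condition is $\mathcal R+\mathcal N_F=\R^n$, which Fernando \cite{Fernando} studies for numerical systems under the name intrinsic functional controllability. It is not necessary: a driver on a single target can cancel the signal of an inaccessible predecessor. Screening is familiar from disturbance decoupling \cite{survey}, and node counts in paths and cycles are a known tool for computing generic invariants \cite{Hosoe,CDW}.
\end{rem}

\subsection{Duality principle}

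Now fix only the structured matrix $A$ and the set $\mathcal T$. Let $d_k$ be the largest coverage of a family with at most $k$ paths, all ending in $\mathcal T$. Define
\begin{equation}
\nu_k=d_k-d_{k-1},\qquad \mu=\min\{k\geq0:\ d_k=d_r\}.
\end{equation}
The system induced by $(A,I;F)$ on $\mathcal H$ is a minimal realization of $\Gamma$. Equation~\eqref{eq.SM} and Lemma~\ref{lem.minor} therefore show that, generically,
\begin{equation}\label{eq.blocks}
\text{the zero blocks of $A$ on $\mathcal H$ are }\nu_1\geq\cdots\geq\nu_\mu.
\end{equation}
For acyclic graphs and $\mathcal T=\mathcal X$, this is a theorem of Gansner and Saks (see Ref.~\cite{Gansner}).

\begin{thm}{\normalfont\textbf{(Common lower bound)}}\label{thm.lower}
For almost every realization of $A$, the following holds for all $k\geq0$, all real $B$ with at most $k$ columns, and all real $C$ with at most $k$ rows. For every $i\geq1$, the $i$th zero block of each residual has size at least $\nu_{k+i}$.
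\end{thm}
\begin{proof}
Assume \eqref{eq.blocks}. For the control residual, take $\mathcal S=\mathcal W/\mathcal N_F\subseteq\mathcal H$. It has at most $k$ zero blocks by Lemma~\ref{lem.W}, and $\mathcal H/\mathcal S\cong\R^n/\mathcal W$. Lemma~\ref{lem.inter} gives the claim.

The estimation residual is similar to the map induced on $\mathcal S=(\mathcal N_C+\mathcal N_F)/\mathcal N_F$. The system on $\R^n/\mathcal N_C$ is observable from at most $k$ outputs, so it has at most $k$ zero blocks. So does its quotient $\mathcal H/\mathcal S$, and Lemma~\ref{lem.inter} applies again.
\end{proof}

One family attains both bounds. Given $k\geq1$, choose a family attaining $d_k$. Its \emph{endpoint placement} has a dedicated driver at the first node and a dedicated sensor at the last node of each path. If the family has no paths, we put one driver and one sensor at any target. To \emph{complete} the placement, we also link the first driver to all nodes on cycles of $\GT$, and all targets to the first sensor. This adds edges but no devices.

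\begin{thm}{\normalfont\textbf{(Exact duality)}}\label{thm.dual}
Let $k\geq1$. For the completed endpoint placement, both residuals are generically nilpotent, with Jordan blocks of sizes $\nu_{k+1},\ldots,\nu_\mu$. If $\GT$ is acyclic or its state nodes are strongly connected, the same holds without completion.
\end{thm}
\begin{proof}
The sensors read only targets, so $\mathcal N_F\subseteq\mathcal N_C$ and we may work on $\GT$.

We first treat the eigenvalue zero, with or without completion. Extend the paths of the family to their drivers. Lemma~\ref{lem.minor} then gives a minor of $G$ with a pole of order at least
\[
d_k-d_0=\nu_1+\cdots+\nu_k .
\]
The subspace $(\mathcal R+\mathcal N_F)/\mathcal N_F$ of $\mathcal H$ carries a minimal realization of $G$. By \eqref{eq.SM}, zero has algebraic multiplicity at least $\nu_1+\cdots+\nu_k$ there. By \eqref{eq.blocks}, its multiplicity on $\R^n/(\mathcal R+\mathcal N_F)$, and hence on $\R^n/\mathcal W$, is at most $\sum_{i>k}\nu_i$.

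Extending the same paths to their sensors gives a minor of $C(sI-A)^{-1}$ with a pole of order at least $d_k-d_0$. This matrix has a minimal realization on $\R^n/\mathcal N_C$. Thus the multiplicity of zero on $\mathcal N_C/\mathcal N_F$ is also at most $\sum_{i>k}\nu_i$. For both residuals, all the inequalities of Theorem~\ref{thm.lower} must therefore be equalities.

After completion, every node on a cycle is accessible and has a path to a sensor. In the acyclic and strongly connected cases, this is already true before completion. Theorem~\ref{thm.HM} then excludes nonzero eigenvalues on $\R^n/(\mathcal R+\mathcal N_F)$ and on $\mathcal N_C/\mathcal N_F$.
\end{proof}

Thus, for $1\leq k<\mu$, the best $k$ drivers fail to regulate exactly $d_\mu-d_k$ modes, and the best $k$ sensors miss equally many. The optimal worst-case regulation and estimation errors are both of order $t^{\nu_{k+1}-1}$.

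\begin{cor}\label{cor.count}
Let $k^*=\max\{1,\mu\}$.
\begin{enumerate}
\item The minimum number of drivers for target regulability and the minimum number of sensors for target observability both equal $k^*$. If $\GT$ is acyclic or its state nodes are strongly connected, this also holds for dedicated devices.
\item For almost every realization of $A$, any output feedback that achieves $\bm z(t)\to0$ from all initial states uses at least $\mu$ inputs and at least $\mu$ outputs. This includes nonlinear and time-varying controllers.
\item With the completed endpoint placement for $k=k^*$, generically a linear dynamic output feedback makes $\bm z$ and $\bm u$ decay at any prescribed exponential rate.
\end{enumerate}
\end{cor}
\begin{proof}
Part 1 follows from Theorems~\ref{thm.lower} and~\ref{thm.dual}, since at least one device is always needed.

With fewer than $\mu$ inputs, Theorem~\ref{thm.lower} gives $\bm x\notin\mathcal W$ with $A\bm x\in\mathcal W$. Then $Le^{At}\bm x$ is a nonzero constant, and Lemma~\ref{lem.W} excludes $\bm z(t)\to0$. With fewer than $\mu$ outputs, there is $\bm x\in\mathcal N_C\setminus\mathcal N_F$ with $A\bm x\in\mathcal N_F$. Adding $e^{At}\bm x$ to a closed-loop trajectory gives another one with the same $\bm y$ and $\bm u$. The targets of the two differ by the constant $F\bm x\neq0$. This proves part 2.

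In part 3, the proof of Theorem~\ref{thm.dual} gives $\mathcal R+\mathcal N_F=\R^n$ and $\mathcal N_C=\mathcal N_F$. The system induced on $\mathcal H$ is therefore controllable and observable, and its state determines $\bm z$. An observer-based controller for it has arbitrarily assignable poles (cf.~\cite{Fernando}).
\end{proof}

\begin{rem}
For $\mathcal T=\mathcal X$, the number $\mu$ is $n$ minus the size of a maximum matching, and Corollary~\ref{cor.count} recovers the count of Ref.~\cite{Liu}. On the sensor side, the closest work is by Zhang, Fernando, and Darouach \cite{Zhang2}. They find the minimum for generically diagonalizable systems and give an upper bound for general systems. Our sensor placement is of the same matching type. Those results concern estimation alone, whereas Theorems~\ref{thm.lower} and~\ref{thm.dual} equate it with a control problem at every budget.
\end{rem}

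\begin{example}\label{ex.comb}
Take a path $x_1\to\cdots\to x_r$ and attach a target $z_i$ to each node by an edge $x_i\to z_i$. The targets lie at different distances from $x_1$, so one driver at $x_1$ makes them controllable. However, $d_k=r+k$ for $1\leq k\leq r$, so $\mu=r$. Both regulation and estimation need $r$ devices. With unit weights and one driver at $x_1$, the obstruction is that every $\dot z_{i+1}-z_i$ is conserved.
\end{example}

\begin{example}
Take $u\to z_1\to a\to z_2$ and one more edge $b\to a$. The subspace $\mathcal R$ contains both target directions. Hence the system is target controllable and its transpose is target observable. Still, condition 2 of Theorem~\ref{thm.graph} fails. A path from $u$ covers at most three state nodes, whereas the paths $u\to z_1$ and $b\to a\to z_2$ cover four. With unit weights, $\ddot z_2-z_1=b$ is conserved.
\end{example}

%=====================================================================
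\section{Optimal Driver and Sensor Placement}\label{sec.place}

\subsection{Duality and algorithms}

Add to the state nodes of $\GT$ a hub of capacity $k$, with an edge from each target and an edge to each state node. Give each state node capacity $1$ and cost $-1$. Integral circulations then correspond to families with at most $k$ paths ending in $\mathcal T$. One minimum-cost circulation thus yields $d_k$ and both placements in Theorem~\ref{thm.dual}. If the hub has capacity $r$ and cost $1/(n+1)$ per unit, the optimal family has exactly $\mu$ paths.

Theorem~\ref{thm.graph} is also testable in polynomial time. Condition 1 needs only maximum flows. For condition 2, use a hub of capacity $r$ and cost $0$, link it to the drivers, and give each driver capacity $1$ and cost $-(n+1)$. The condition holds exactly when deleting the edges from the hub to the state nodes leaves the optimal cost unchanged.

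For dedicated devices, the two minima can differ outside the classes in Corollary~\ref{cor.count}. If two targets feed a third node and all three have self-edges, one dedicated sensor suffices but two dedicated drivers are needed. The next result covers this setting. Write $h_n=\sum_{i=1}^n1/i$. A \emph{source component} is a strongly connected component of the state nodes that no edge enters from another state node.

\begin{thm}\label{thm.ded}
Suppose that all devices must be dedicated and may be placed at any state node.
\begin{enumerate}
\item If every state node of $\GT$ has a self-edge, the minimum number of drivers for target regulability equals the largest number $\kappa$ of disjoint paths from distinct source components to $\mathcal T$. One minimum cut gives an optimal placement.
\item In any network, the minimum number of drivers for target regulability can be approximated in polynomial time within the factor $1+(1+\sqrt{h_n})^2$. The minimum number of sensors for target observability can be approximated within $1+h_r$.
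\item For some constant $\gamma>0$, approximating the minimum number of drivers within $\gamma\ln n$ is NP-hard.
\end{enumerate}
\end{thm}
\begin{proof}
Call a set $\mathcal K$ of state nodes a \emph{guard} if, for every node $v$ on a cycle of $\GT$, it contains an ancestor of $v$ (possibly $v$ itself) or meets every path from $v$ to $\mathcal T$. Drivers on a guard satisfy condition 1 of Theorem~\ref{thm.graph}. In the first case, $v$ is accessible. In the second, disjoint paths from $\mathcal K\cup\{v\}$ to $\mathcal T$ can be shortened to start in $\mathcal K$, so $v$ is screened.

Conversely, suppose that drivers on a set $\mathcal D$ satisfy condition 1. The screened nodes include $\mathcal D$, and their columns in $\Gamma$ have rank $\rho$. By Lemma~\ref{lem.minor} and Menger's theorem, a set $\mathcal K$ of $\rho\leq|\mathcal D|$ nodes meets all paths from screened nodes to $\mathcal T$. If an accessible node $v$ has no ancestor in $\mathcal K$, then $\mathcal K$ also meets all paths from $v$ to $\mathcal T$, since otherwise a path from $\mathcal D$ to $\mathcal T$ would avoid it. Hence $\mathcal K$ is a guard. The optimal number of drivers is thus at least the size of a smallest guard. By Theorem~\ref{thm.lower}, it is also at least $\mu$.

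\emph{Part 1.} Condition 2 always holds, because self-edges cover all nodes off the paths. We therefore seek a smallest guard. Take $\kappa$ disjoint paths from distinct source components to $\mathcal T$. The union of each path with its source component meets every guard, and these $\kappa$ unions are disjoint. Next, choose one node in each source component, and let $\mathcal K$ be a minimum node cut between these nodes and $\mathcal T$. Then $|\mathcal K|\leq\kappa$. Every node is reachable from a chosen node, so $\mathcal K$ is a guard by the argument above.

\emph{Part 2.} Take a family with $\mu$ paths that attains $d_\mu$. By the proof of Theorem~\ref{thm.dual}, drivers on its first nodes leave no zero eigenvalue in the control residual. (For $\mu=0$, use \eqref{eq.blocks}.) Drivers on a guard leave no nonzero eigenvalue, as shown in the Appendix. Adding drivers enlarges $\mathcal W$, so the union of the two sets gives target regulability.

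To find a small guard, minimize $\sum_v\xi_v$ over $\bm\xi\geq0$ subject to
\[
\xi(\mathrm{Anc}(v))+\xi(\pi)\geq1
\]
for all nodes $v$ on cycles of $\GT$ and all paths $\pi$ from $v$ to $\mathcal T$. Here $\mathrm{Anc}(v)$ is the set of ancestors of $v$, and $\xi(\cdot)$ is the sum over a node set. Shortest paths separate these constraints, so the program is solvable in polynomial time. Its value $\ell$ is at most the size of any guard.

Fix $\theta\in(0,1)$. For the nodes with $\xi(\mathrm{Anc}(v))\geq\theta$, the vector $\bm\xi/\theta$ is a fractional cover by ancestors. The greedy algorithm covers them with at most $h_n\ell/\theta$ nodes \cite{Lovasz}. For the other nodes on cycles, $\bm\xi/(1-\theta)$ is a fractional cut from $\mathcal T$, so a minimum cut has at most $\ell/(1-\theta)$ nodes. The choice $\theta=\sqrt{h_n}/(1+\sqrt{h_n})$ gives a guard of size at most $(1+\sqrt{h_n})^2\ell$, which proves the first ratio.

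For sensors, take the $\mu$ last nodes of the same family. They leave no zero eigenvalue in the estimation residual, and further sensors only shrink $\mathcal N_C$. Add sensors by greedy set cover until each target has a path to one. Every solution has this property, so at most $h_r$ times the optimum are added. The nodes with no path to a sensor now span an invariant subspace of $\mathcal N_C\cap\mathcal N_F$. Theorem~\ref{thm.HM}, applied to the other nodes, excludes nonzero eigenvalues of the residual. Since $\mu$ is at most the optimum, the second ratio follows.

\emph{Part 3.} Take a feasible set cover instance with elements $1,\ldots,m$ and optimum $\tau$. Build a path $v_1\to\cdots\to v_{2m}$ with targets $v_2,v_4,\ldots,v_{2m}$. For each element $e$, add a node $a_e$ with a self-edge and an edge to $v_{2e}$. For each set $j$, add a node $b_j$ with edges to the nodes $a_e$ of its elements.

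The long path and the self-edges cover all nodes except the $b_j$. A family that covers $b_j$ contains a path beginning with $b_j\to a_e\to v_{2e}$, and then it misses $v_{2e-1}$. Distinct covered nodes $b_j$ give distinct missed nodes, so $\mu=1$. For each $e$, a guard contains $a_e$, $v_{2e}$, or a node $b_j$ whose set contains $e$. Every set cover gives a guard, so the smallest guard has size $\tau$. The optimal number of drivers thus lies between $\tau$ and $\tau+1$. The claim follows because set cover is NP-hard to approximate within some constant times the logarithm of the instance size \cite{RS}.
\end{proof}

When all nodes have self-edges, dedicated placement for target controllability and for target observability are set cover problems \cite{MDM,PNAS}. By part 1, the more demanding task of regulation can be optimized exactly on those same networks. Cut methods are also used to place devices that reject a prescribed set of disturbances \cite{Lebon}.

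\subsection{Random targets}

Refs.~\cite{Gao,MDM} study numerically how the number of devices grows with the number of randomly chosen targets. For regulation and estimation, this growth obeys a bound valid in every network. Let $\bar\mu(r)$ be the average of $\mu=\mu(\mathcal T)$ over all target sets of size $r$.

\begin{cor}
The ratio $\bar\mu(r)/r$ is nonincreasing in $r$. In particular, the average of $k^*$ over target sets of size $r$ is at least $r/n$ times the minimum number of input signals for structural controllability.
\end{cor}
\begin{proof}
Let $\mathcal T\subset\mathcal T'$. Let $\mathcal J$ and $\mathcal J'$ be the sets of last nodes of families of largest coverage for these target sets, with $\mu(\mathcal T)$ and $\mu(\mathcal T')$ paths. Place dedicated sensors on $\mathcal J\cup(\mathcal J'\setminus\mathcal T)$, and let $\bm x\in\ker A^n$ be unobservable from them. By the proof of Theorem~\ref{thm.dual}, generically $\bm x$ is unobservable from $\mathcal T$. It is then unobservable from $\mathcal J'$, and hence from $\mathcal T'$. So the estimation residual for $\mathcal T'$ has no zero block.

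Theorem~\ref{thm.lower} now gives $|\mathcal J|+|\mathcal J'\setminus\mathcal T|\geq|\mathcal J'|$, that is, $\mu(\mathcal T)\geq|\mathcal T\cap\mathcal J'|$. Averaging over all pairs with $|\mathcal T|=r$ and $|\mathcal T'|=r+1$ gives $\bar\mu(r)\geq\frac r{r+1}\bar\mu(r+1)$. The last claim follows from $\bar\mu(r)\geq(r/n)\mu(\mathcal X)$ and $k^*\geq1$.
\end{proof}

%=====================================================================
\section{Conclusion}

Target control can need far fewer drivers than target estimation needs sensors, but this saving depends on constraining the targets at one instant only. If the targets must stay at zero, the two generic costs coincide in every network, provided that devices are counted as signals. The optimal drivers and sensors then sit at opposite ends of the same paths, as they do for the full state. This duality concerns optimal placements on one network. It complements the weak and strong dualities of Refs.~\cite{MDM,MDM2}, which compare a fixed system with its transpose.

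We have allowed devices at all nodes and have not required the non-target states to be stable. Restricted device locations, including the case in which targets cannot be measured directly, remain open. The lower bounds of Theorem~\ref{thm.lower} continue to apply there.

%=====================================================================
\appendix

\noindent\textit{Proof of Lemma~\ref{lem.W}.}
Since $(s^iI-A^i)(sI-A)^{-1}$ is polynomial, the strictly proper part of $P\Gamma$ is $L(sI-A)^{-1}$. Thus $P\Gamma\bm x$ is polynomial exactly when $Le^{At}\bm x\equiv0$. These vectors $\bm x$ form an $A$-invariant subspace. It contains $\mathcal N_F$, on which $\Gamma$ vanishes. It contains $\mathcal R$ because $P\Gamma B=0$.

Let $D=d/dt$. The distributions supported in $[0,\infty)$ form a vector space over $\R(s)$, with $s$ acting as $D$. The smooth functions that vanish for $t\leq0$ form a subspace. Put $\bm z_0(t)=Fe^{At}\bm x(0)$. For $t>0$ we have $\bm z=\bm z_0+G(D)\bm u$. Hence, for every input,
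\begin{equation}\label{eq.cons}
P(D)\bm z=Le^{At}\bm x(0),\qquad t>0,
\end{equation}
in the sense of distributions. If $\bm z$ vanishes eventually, the analytic right-hand side vanishes identically.

Conversely, write $M^{-1}=[N\ \,N']$, so that $NQ+N'P=I$ and $G=NQG$. The matrix $QG$ has full row rank $\rho$. It therefore has a rational right inverse $K$, and $GK=N$. For any $t_1>0$, choose a smooth function $\chi$ that equals $0$ for $t\leq0$ and $1$ for $t\geq t_1$. The smooth input $\bm u=-K(D)\big(\chi\,Q(D)\bm z_0\big)$ gives, for $t\geq t_1$,
\begin{equation}
\bm z=\bm z_0-N(D)Q(D)\bm z_0=N'(D)Le^{At}\bm x(0).
\end{equation}
This proves part 1 and the upper bound in part 3.

For the lower bound, convolve \eqref{eq.cons} with a smooth, compactly supported function $\varphi$ of integral $1$. If $\bm z=o(t^m)$, the left-hand side becomes $(P(D)\varphi)*\bm z=o(t^m)$. The polynomial on the right keeps its leading term, which is a contradiction.

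For part 2, work over $\mathbb C$ and let $\bm x\in\mathcal W$ satisfy $(A-\lambda I)\bm x\in\mathcal N_F$. Then $\Gamma(s)\bm x=F\bm x/(s-\lambda)$. In particular, $F\bm x=0$ only if $\bm x\in\mathcal N_F$. Since $P\Gamma\bm x$ is polynomial, $P(\lambda)F\bm x=0$. Thus $F$ embeds the $\lambda$-eigenspace of $\mathcal W/\mathcal N_F$ into $\ker P(\lambda)$. This kernel has dimension $\rho$, because $M(\lambda)$ is invertible. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{thm.graph}.}
We work on $\GT$. If $\rho=r$, then $P$ is empty and both conditions hold, so assume $\rho<r$. The matrix $G$ depends only on the weights of $B$ and of the edges between accessible nodes. Carry out the reduction \eqref{eq.M} over the field of rational functions in these weights. For almost all weights, it specializes to a valid reduction. A realization is then output regulable exactly when $L=0$, or equivalently when $P\Gamma$ has no finite pole. The entries of $L$ are rational in the weights. Hence output regulability holds either almost always or almost never.

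\textit{The pole at zero.} We show that, generically, $P\Gamma$ has no pole at zero if and only if condition 2 holds. Let $\mathcal U_0$ be any set of $\rho$ drivers with disjoint paths to $\mathcal T$, and let $G_0$ consist of the corresponding columns of $G$. Then $QG_0$ is nonsingular. For every $r\times(r-\rho)$ rational matrix $Z$, the product $M[G_0\ \,Z]$ is block triangular, so
\begin{equation}\label{eq.det}
\ord\det(PZ)=\ord\det[G_0\ \,Z]-\ord\det(QG_0).
\end{equation}
Let $Z$ consist of $r-\rho$ columns of $[I_r\ \,\Gamma]$, namely the unit vectors indexed by $\mathcal T\setminus\mathcal J$ and the columns of $\Gamma$ indexed by $\mathcal I\subseteq\mathcal X$. Up to sign, $\det[G_0\ \,Z]$ is the minor in Lemma~\ref{lem.minor} with rows $\mathcal J$ and columns $\mathcal U_0\cup\mathcal I$. Its order is $w(\mathcal U_0\cup\mathcal I,\mathcal J)-d_0$.

Let $\beta(\mathcal U_0)$ be the largest coverage of a driven family whose drivers are $\mathcal U_0$. Let $\alpha(\mathcal U_0)$ be the largest coverage of such a family with no other paths. Maximizing \eqref{eq.det} over all choices of $Z$ gives the largest order $\delta$ of a maximal minor of $[P\ \,P\Gamma]$. Maximizing it over the choices with $\mathcal I=\emptyset$ gives the largest order of a maximal minor of $P$. The latter is $0$, since $P$ is polynomial and $P(0)$ has full row rank. Subtracting, we obtain
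\[
\beta(\mathcal U_0)-\alpha(\mathcal U_0)=\delta .
\]
The right-hand side does not depend on $\mathcal U_0$, so condition 2 is equivalent to $\delta=0$.

If $P\Gamma$ has no pole at zero, then clearly $\delta=0$. Conversely, let $\delta=0$ and choose $r-\rho$ columns of $P$ that form a matrix $P_*$ invertible at $s=0$. By Cramer's rule, each entry of $P_*^{-1}P\Gamma$ is, up to sign, a maximal minor of $[P\ \,P\Gamma]$ divided by $\det P_*$. Hence $P\Gamma$ has no pole at zero.

\textit{Sufficiency.} The poles of $P\Gamma$ are those of $L(sI-A)^{-1}$, which are the eigenvalues of the control residual. It remains to show that condition 1 generically excludes nonzero eigenvalues. Such an eigenvalue $\lambda$ would give a complex vector $\bm\eta\neq0$ with $\bm\eta^\transp A=\lambda\bm\eta^\transp$ and $\bm\eta^\transp\mathcal W=0$.

The accessible coordinates span an $A$-invariant subspace, and $\bm\eta^\transp B=0$. By Theorem~\ref{thm.HM}, applied to that subsystem, $\bm\eta$ vanishes at all accessible nodes. If $v$ is screened, then $P\Gamma\bm e_v=0$, so $\bm e_v\in\mathcal W$ and $\eta_v=0$. By condition 1, $\bm\eta$ therefore vanishes on every cycle. However, $\lambda\eta_j=\sum_i\eta_iA_{ij}$ shows that each node in the support of $\bm\eta$ has a successor in the support. The support thus contains a cycle, which is a contradiction.

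\textit{Necessity.} Condition 2 is necessary by the first step. Suppose that the system is target regulable and that a node $v$ on a cycle is neither accessible nor screened. Treat the weights as indeterminates, so that $P\Gamma$ is polynomial in $s$. Let $\mathcal V$ be the strongly connected component of $v$, and let $\mathcal V'$ consist of the other nodes reachable from $\mathcal V$. With subscripts denoting submatrices, the columns of $P\Gamma$ indexed by $\mathcal V$ form the matrix
\begin{equation}\label{eq.psi}
\Psi(s)(sI-A_{\mathcal V\mathcal V})^{-1},
\end{equation}
where
\[
\Psi=P\big(F_{\mathcal V}+F_{\mathcal V'}(sI-A_{\mathcal V'\mathcal V'})^{-1}A_{\mathcal V'\mathcal V}\big).
\]
All of $\mathcal V$ is inaccessible, so $\Psi$ does not involve the weights of $A_{\mathcal V\mathcal V}$. Moreover, $\Psi\neq0$ because $v$ is not screened.

Since \eqref{eq.psi} is polynomial, so is $\Psi=\sum_i\Psi_is^i$, and the remainder $\sum_i\Psi_iA_{\mathcal V\mathcal V}^i$ vanishes. Its terms are homogeneous of different degrees in the weights of $A_{\mathcal V\mathcal V}$. Hence $\Psi_iA_{\mathcal V\mathcal V}^i=0$ identically for each $i$. Every node of $\mathcal V$ has a predecessor in $\mathcal V$. For any positive vector $\bm\zeta$, we can therefore choose these weights, row by row, so that $A_{\mathcal V\mathcal V}\bm\zeta=\bm\zeta$. It follows that $\Psi_i\bm\zeta=0$ for all positive $\bm\zeta$. Thus $\Psi=0$, which is a contradiction. \hfill$\square$

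%=====================================================================
\end{document}
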